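\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On the Fisher information of optimal transport with a prior: A curvature viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fluid dynamic forms of the Schr\"odinger bridge problem and of optimal transport differ by the Fisher information of the flow. We determine when optimal transport with a prior keeps this quantity finite at intermediate times. We work in a pair of ambient domains on which the cost is smooth and nondegenerate, and which are uniformly convex relative to the cost. The marginals need not be bounded or positive, and their supports need not be convex. We prove the following: a) Under the weak Ma--Trudinger--Wang curvature condition, the Fisher information at an intermediate time is bounded in terms of that of the marginals, for all marginals supported in given compact subsets of the domains; b) If the condition fails, there are smooth marginals whose optimal flow has a jump at every intermediate time; c) Both statements hold for general smooth strongly convex Lagrangians, and on products of round spheres the bound holds with no restriction on the supports; d) In dimension at least two, a smooth prior whose velocity and acceleration have bounded gradients produces such jumps on some time interval exactly when its Euler--Lagrange equation is nonlinear. An anharmonic trap illustrates both alternatives.
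\end{abstract}

\section{Introduction}

Mass can be carried from one distribution to another deterministically, with least kinetic energy, or by a diffusion, with least relative entropy. The first is optimal mass transport (OMT) in the form due to Benamou and Brenier \cite{BB}. The second is the bridge problem of Schr\"odinger, which reduces to the first as the noise vanishes \cite{Mik,Leo}. Chen, Georgiou and Pavon \cite{CGP} compared the two at a fixed noise level $\epsilon$. Up to boundary terms, the bridge minimizes the kinetic energy plus $\frac{\epsilon^2}{8}\int I(\rho_t)\,dt$, where $I$ is the Fisher information. They also introduced OMT with a \emph{prior}, in which velocity is measured relative to a given field $v$, as the counterpart of a bridge over a general Markovian evolution. They worked out the case of a linear field.

These two formulations lead to a question. Does the solution of the transport problem have finite Fisher information? If it does, it is also the flow of a diffusion of finite relative entropy, and it can compete in the bridge problem. If it does not, then no such diffusion follows it, however small the noise.

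Finiteness of the Fisher information along the transport flow usually appears as a hypothesis, as in the second order expansion of the entropic cost by Conforti and Tamanini \cite{CT}. For $v=0$, Chizat et al.\ \cite[Proposition 1]{Chi} verify it when the Hessian of the Brenier potential is Lipschitz and bounded above and below. Mulcahy and Pal \cite{MP} approximate the bridge by a diffusion that follows the transport flow, assuming uniformly log-concave marginals and bounded third and fourth derivatives of the potential. Kolesnikov \cite{Kol} controls third derivatives of the Brenier potential by the Fisher information of the source when the target is log-concave. Other functional inequalities along the flow, again under convexity assumptions on the marginals, are studied in \cite{GMW,HZ}.

For a nonlinear prior the cost is no longer quadratic. Regularity of optimal maps for general costs is governed by a fourth order curvature condition due to Ma, Trudinger and Wang \cite{MTW,TW}, which Loeper \cite{Loe} showed to be necessary for continuity. The positive results under the weak form of this condition, including \cite{FKMh} and the recent \cite{OAI}, concern densities bounded away from zero and infinity, on suitably convex domains or closed manifolds. Marginals of finite Fisher information may vanish or have disconnected supports, and their optimal maps are in general discontinuous.

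Our purpose is to show that the same curvature condition nevertheless answers the question, in both directions. Inside a \emph{regular pair} of domains, defined in Section \ref{sec:prior}, the weak condition gives
\[
I(\rho_t)\le C\bigl(1+I(\rho_0)+I(\rho_1)\bigr),\qquad 0<t<1,
\]
for all marginals supported in given compact sets, with $C$ locally uniform in $t$. When the condition fails, there are smooth marginals for which every intermediate density jumps across a hypersurface. We then show that, in dimension at least two and among priors whose velocity and acceleration have bounded gradients, only those with a linear Euler--Lagrange equation avoid jumps on all time intervals.

Extracting squares of third derivatives from a Monge--Amp\`ere equation is an idea of Calabi \cite{Cal}, and integrating them against the transported measure is the method of \cite{Kol}. We work at the intermediate time, where the potential has a bounded Hessian \cite{BBu} and solves two Monge--Amp\`ere equations, one for each endpoint. We apply the linearization of each equation to the determinant in the other. The fourth derivatives cancel, and the one term that has no a priori bound turns out to be the curvature of the cost. The converse does not follow from Loeper's theorem, since the optimal map can be discontinuous while the Fisher information stays finite. It requires a separate construction.

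Section \ref{sec:prior} formulates the problem and the main theorem. Section \ref{sec:mid} expresses the curvature in terms of data at an intermediate time. The bound is proved in Section \ref{sec:bound}, and the jumps are constructed in Section \ref{sec:jump}. Section \ref{sec:man} treats closed manifolds and Section \ref{sec:rigid} classifies priors. We return to Schr\"odinger bridges in Section \ref{sec:SB} and close with an example in Section \ref{sec:ex}.

\section{Optimal transport with a prior}\label{sec:prior}

\subsection{The problem}
For a probability measure $\rho$, set $I(\rho)=\int|\nabla\ln\rho|^2\rho=4\int|\nabla\sqrt\rho|^2$ if $\rho$ has a density with $\sqrt\rho\in H^1$, and $I(\rho)=+\infty$ otherwise. Given a smooth field $v$ on $\R^n\times[0,1]$, the problem of \cite{CGP} is
\begin{equation}\label{fluid}
\inf_{(\rho,\tilde v)}\int_0^1\!\!\int_{\R^n}\tfrac12|\tilde v-v|^2\rho\,dx\,dt,\qquad
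\partial_t\rho+\nabla\cdot(\tilde v\rho)=0,
\end{equation}
with $\rho_0$ and $\rho_1$ prescribed. Its particle form is the Kantorovich problem for the cost
\begin{equation}\label{cost}
c(x,y)=\inf_{\gamma(0)=x,\ \gamma(1)=y}\int_0^1L(t,\gamma,\dot\gamma)\,dt,\qquad L=\tfrac12|\dot x-v(x,t)|^2.
\end{equation}
The \emph{optimal flow} $\rho_t$ is the law at time $t$ of a minimizing path whose endpoints are optimally coupled; see \cite{BBu} and \cite[Chapter 7]{Vil}.

Until Section \ref{sec:rigid}, $L$ may be any smooth Lagrangian with $D^2_{\dot x\dot x}L>0$. Two bounded smooth domains $U_0,U_1$ form a \emph{regular pair} if the following hold.
\begin{itemize}
\item[(R1)] For $(x,y)$ in a neighborhood of $\overline U_0\times\overline U_1$, problem \eqref{cost} has a unique minimizer $\gamma_{xy}$. It solves the Euler--Lagrange equation, is smooth in $(t,x,y)$, and has no pair of conjugate times in $[0,1]$.
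\item[(R2)] The sets $D_xc(x,U_1)$, $x\in\overline U_0$, and $D_yc(U_0,y)$, $y\in\overline U_1$, are uniformly convex.
\end{itemize}
Under (R1) the cost is smooth, and $-D_xc$ and $D_yc$ are the initial and final momenta. Hence $D_xc(x,\cdot)$ and $D_yc(\cdot,y)$ are injective, and $D^2_{xy}c$ is invertible. The optimal coupling of two densities is then unique \cite[Theorem 10.28]{Vil}. If (R1) holds near a point $(x,y)$, small balls about $x$ and $y$ form a regular pair.

\subsection{The curvature condition}
Let $\xi,\bar\xi$ be vectors at $x,y$. Let $y_r$ be the curve with $y_0=y$ and $\dot y_0=\bar\xi$ along which $D_xc(x,y_r)$ is affine in $r$. The \emph{cross-curvature} is
\begin{equation}\label{S}
\begin{split}
\cS(\xi,\bar\xi)&=-\frac{d^2}{dr^2}\Big|_{r=0}D^2_{xx}c(x,y_r)[\xi,\xi]\\
&=-c_{xxyy}[\xi,\xi,\bar\xi,\bar\xi]+c_{xxy}[\xi,\xi]\,c_{xy}^{-1}\,c_{xyy}[\bar\xi,\bar\xi].
\end{split}
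\end{equation}
It is unaffected by separate changes of coordinates in $x$ and $y$, and by adding to $c$ functions of $x$ or $y$ alone \cite{Loe,KM}. The weak Ma--Trudinger--Wang condition reads
\begin{equation}\tag{MTW}
\cS(\xi,\bar\xi)\ge0\quad\text{whenever}\quad D^2_{xy}c[\xi,\bar\xi]=0.
\end{equation}
We use the following theorem of Trudinger and Wang \cite{TW}; see also \cite[Theorem 12.51]{Vil}. \emph{If a regular pair satisfies (MTW), then the optimal map between smooth positive densities on $\overline U_0$ and $\overline U_1$ is a smooth diffeomorphism with a smooth Kantorovich potential.}

\begin{theorem}\label{main}
For a regular pair $U_0,U_1$, the following are equivalent.
\begin{itemize}
\item[i)] (MTW) holds on $U_0\times U_1$.
\item[ii)] For all compact sets $K_0\subset U_0$, $K_1\subset U_1$ and $[t_0,t_1]\subset(0,1)$, there is a constant $C$ such that
\begin{equation}\label{bound}
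I(\rho_t)\le C\bigl(1+I(\rho_0)+I(\rho_1)\bigr),\qquad t_0\le t\le t_1,
\end{equation}
for all probability densities $\rho_0,\rho_1$ supported in $K_0,K_1$.
\item[iii)] Whenever $\sqrt{\rho_0}\in C_c^\infty(U_0)$ and $\sqrt{\rho_1}\in C_c^\infty(U_1)$, there is some $t\in(0,1)$ with $I(\rho_t)<\infty$.
\end{itemize}
\end{theorem}

Clearly ii) implies iii). We prove that i) implies ii) in Sections \ref{sec:mid} and \ref{sec:bound}, and that iii) implies i) in Section \ref{sec:jump}.

\section{The cost seen from an intermediate time}\label{sec:mid}

Fix $t\in(0,1)$. A minimizer is determined by its position $z$ and momentum $p$ at time $t$. The map $(x,y)\mapsto(z,p)$ is a diffeomorphism, and we write its inverse as $(X(z,p),Y(z,p))$.

Near a given minimizer, let $c_0(x,z)$ and $c_1(z,y)$ be the actions of the neighboring extremals on $[0,t]$ and $[t,1]$. Since there are no conjugate times, they are smooth and have invertible mixed Hessians. Locally,
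\begin{equation}\label{infconv}
c(x,y)=\min_z\,\{c_0(x,z)+c_1(z,y)\},\qquad D_zc_0(X,z)=p=-D_zc_1(z,Y).
\end{equation}
Define symmetric matrix functions of $(z,p)$ by
\[
A=D^2_{zz}c_0(X,z),\qquad B=D^2_{zz}c_1(z,Y),\qquad G=A+B.
\]
Differentiating \eqref{infconv} gives
\begin{equation}\label{dX}
dX=X_p(dp-A\,dz),\qquad dY=Y_p(dp+B\,dz),
\end{equation}
with $X_p=(D^2_{zx}c_0)^{-1}$ and $Y_p=-(D^2_{zy}c_1)^{-1}$. The matrix $G$ is nonnegative by \eqref{infconv}. It is invertible by \eqref{dX}, since $(X,Y)$ is a diffeomorphism. Thus $G>0$.

We write $A^m=\partial A/\partial p_m$ and $B^m=\partial B/\partial p_m$. For a function of $(z,p)$, the symbols $D$ and $D^2$ denote derivatives in $\R^{2n}$. A scalar added to a matrix stands for a multiple of the identity. For $M>0$ we put $[e]_M=e^\top M^{-1}e$. Since $[e]_M=\sup_h(2e\cdot h-h^\top Mh)$,
\begin{equation}\label{subadd}
[e+e']_{M+M'}\le[e]_M+[e']_{M'}.
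\end{equation}

Given $\zeta,\eta\in\R^n$, consider the functions $a=\eta^\top A\eta$ and $b=\zeta^\top B\zeta$ of $(z,p)$. At a given point consider also the vectors
\[
\hat\eta=(\eta,A\eta),\qquad\check\zeta=(\zeta,-B\zeta).
\]
By \eqref{dX}, the first leaves $X$ fixed and the second leaves $Y$ fixed. Set
\begin{align*}
\cR(\zeta,\eta)&=D^2b[\hat\eta,\hat\eta]+D^2a[\check\zeta,\check\zeta]+\nabla_pb\cdot\nabla_za-\nabla_pa\cdot\nabla_zb,\\
\cE(\zeta,\eta)&=DB[\hat\eta]\,\zeta+DA[\check\zeta]\,\eta.
\end{align*}

\begin{lemma}\label{curv}
Let $\xi=X_pG\zeta$ and $\bar\xi=Y_pG\eta$. Then
\[
D^2_{xy}c[\xi,\bar\xi]=\zeta^\top G\eta,\qquad
\cS(\xi,\bar\xi)=2\,[\cE(\zeta,\eta)]_G-\cR(\zeta,\eta).
\]
\end{lemma}

\begin{IEEEproof}
Keep $x$ and $\xi$ fixed, and define
\[
\psi(z)=c_0(x,z),\qquad\ell(z)=D_xc_0(x,z)\xi,\qquad q(z)=D^2_{xx}c_0(x,z)[\xi,\xi].
\]
Functions of $(z,p)$ are evaluated at $p=\nabla\psi(z)$. Differentiating the identity $D^2_{zz}c_0=A(z,D_zc_0)$ in $x$, we obtain
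\begin{equation}\label{lin}
\begin{gathered}
D^2\psi=A,\qquad D^2\ell=\sum_mA^m\,\partial_m\ell,\\
D^2q[\eta,\eta]=\nabla_pa\cdot\nabla q+D^2_{pp}a[\nabla\ell,\nabla\ell].
\end{gathered}
\end{equation}

Let $z_r$ be the curve through the base point, with $\dot z_0=\eta$, along which $D_xc_0(x,z_r)$ is affine. The second identity in \eqref{lin} holds for every $\xi$, so $\ddot z_0=-\nabla_pa$. Put $y_r=Y(z_r,\nabla\psi(z_r))$. Then $\dot y_0=\bar\xi$ and $D_xc(x,y_r)=D_xc_0(x,z_r)$, so $y_r$ is the curve in \eqref{S}. Let $k_r=\nabla\ell(z_r)$. We have $k_0=X_p^{-1}\xi=G\zeta$, and hence
\[
D^2_{xy}c[\xi,\bar\xi]=\frac{d}{dr}\Big|_{r=0}\ell(z_r)=\zeta^\top G\eta.
\]

By \eqref{infconv}, $D^2_{xx}c(x,y_r)[\xi,\xi]=q(z_r)-[k_r]_{G}$, with $G$ evaluated along the curve. Two derivatives at $r=0$ give
\begin{equation}\label{second}
-\cS=\ddot q-2\zeta\cdot\ddot k+\zeta^\top\ddot G\zeta-2\,[\dot G\zeta-\dot k]_G.
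\end{equation}
Write $\hat\zeta=(\zeta,A\zeta)$ and $\nu=(0,G\zeta)$, so that $\check\zeta=\hat\zeta-\nu$. Using \eqref{lin}, the identity $a=D^2\psi[\eta,\eta]$ and $\ddot z_0=-\nabla_pa$, we find
\begin{align*}
\ddot q&=D^2a[\nu,\nu],\\
\zeta\cdot\ddot k&=D^3\ell[\zeta,\eta,\eta]-D^2\ell[\zeta,\nabla_pa]=D^2a[\hat\zeta,\nu],\\
\zeta^\top\ddot A\zeta&=D^4\psi[\zeta,\zeta,\eta,\eta]-D^3\psi[\zeta,\zeta,\nabla_pa]=D^2a[\hat\zeta,\hat\zeta],\\
\zeta^\top\ddot B\zeta&=D^2b[\hat\eta,\hat\eta]+\nabla_pb\cdot(\nabla_za+A\nabla_pa)-\nabla_pa\cdot(\nabla_zb+A\nabla_pb).
\end{align*}
The first three terms on the right of \eqref{second} therefore add up to $\cR$. Finally, $\dot A\zeta=D^3\psi[\eta,\zeta,\cdot]=DA[\hat\zeta]\eta$ and $\dot k=DA[\nu]\eta$. Hence $\dot G\zeta-\dot k=\cE$.
\end{IEEEproof}

Suppose now that a regular pair satisfies (MTW). For $t\in[t_0,t_1]$, the matrix $G$ is uniformly positive definite. Let $\zeta,\eta$ be unit vectors with $|\zeta^\top G\eta|\le\delta\le1$. We can make $\zeta^\top G\eta$ vanish by moving $\eta$ a distance $O(\delta)$, and Lemma \ref{curv} then gives $\cR\le2[\cE]_G$. Moving $\eta$ back and replacing $G$ by $G+3\delta$ changes each side by $O(\delta)$. Since $\cR$ is bounded, the case $\delta>1$ is immediate. This proves the form of the curvature condition that we need.

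\begin{proposition}\label{robust}
On a regular pair satisfying (MTW), there is a constant $C$, uniform for $t\in[t_0,t_1]$, such that
\begin{equation}\label{star}
\cR(\zeta,\eta)\le2\,[\cE(\zeta,\eta)]_{G+3\delta}+C\delta
\end{equation}
for all $\delta>0$ and all unit vectors $\zeta,\eta$ with $|\zeta^\top G\eta|\le\delta$.
\end{proposition}

\section{A bound on the Fisher information}\label{sec:bound}

In this section, constants depend on $n$, on cutoff functions, on the constant in \eqref{star}, and on bounds for $X_p^{\pm1}$, $Y_p^{\pm1}$ and the derivatives of $c_0,c_1$. We make no further use of a lower bound on $G$. This will matter in Section \ref{sec:man}.

\subsection{Smooth optimal flows}\label{sec:smooth}
We first recall that optimal paths do not cross at time $t$. Suppose $(x,y)$ and $(x',y')$ lie in the support of an optimal coupling and $\gamma_{xy}(t)=\gamma_{x'y'}(t)$. By $c$-monotonicity, the paths obtained by exchanging the portions on $[t,1]$ are also minimizers. They solve the Euler--Lagrange equation, which forces $(x,y)=(x',y')$.

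Let $\rho_0,\rho_1$ be smooth and positive on $\overline U_0,\overline U_1$, with Fisher information computed on $U_0,U_1$. Let $T$ be the optimal diffeomorphism and $u$ its potential, so that $x$ minimizes $u+c(\cdot,T(x))$. The Hessian at this minimum is $-D^2_{xy}c\,DT$, which is invertible. By \eqref{infconv},
\begin{equation}\label{pos}
D^2u+D^2_{xx}c_0\ \ge\ D^2u+D^2_{xx}c\ >0.
\end{equation}
The point $z=\gamma_{x,T(x)}(t)$ satisfies $\nabla u(x)+D_xc_0(x,z)=0$. By \eqref{pos}, the map $x\mapsto z$ is a local diffeomorphism. It is also injective, so we may use $z$ as the independent variable.

The function $\phi(z)=u(x)+c_0(x,z)$ satisfies $\nabla\phi=p$. From now on, functions of $(z,p)$ are evaluated at $p=\nabla\phi(z)$, and $\partial_k$ and $\nabla$ denote total derivatives in $z$. Put
\[
Q=A-D^2\phi,\qquad P=B+D^2\phi,\qquad\text{so that}\quad P+Q=G.
\]
Differentiating $\nabla\phi=D_zc_0(x,z)$ gives
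\begin{equation}\label{Qinv}
Q^{-1}=X_p^\top\bigl(D^2u+D^2_{xx}c_0\bigr)X_p.
\end{equation}
Thus $Q>0$, and reversing time gives $P>0$. It follows that $P$, $Q$ and $D^2\phi$ are bounded independently of the marginals. By \eqref{dX}, $D_zx=-X_pQ$ and $D_zy=Y_pP$. The density $\rho=\rho_t$ therefore satisfies
\begin{equation}\label{MA}
\rho=J_0\det Q=J_1\det P,\qquad J_0=\rho_0(X)|\det X_p|,\quad J_1=\rho_1(Y)|\det Y_p|.
\end{equation}

\subsection{A time-symmetric identity}
In this subsection repeated indices are summed, and $P^{ij},Q^{kl}$ are the entries of $P^{-1},Q^{-1}$. Let $\alpha=-\nabla_p\ln J_0$ and $\beta=\nabla_p\ln J_1$. Then
\begin{equation}\label{ab}
\int(|\alpha|^2+|\beta|^2)\rho\le C\bigl(1+I(\rho_0)+I(\rho_1)\bigr).
\end{equation}
We claim that
\begin{equation}\label{piola}
\frac1\rho\,\partial_k(\rho Q^{km})=\alpha_m-Q^{kl}A^m_{kl},\qquad
\frac1\rho\,\partial_i(\rho P^{im})=\beta_m+P^{ij}B^m_{ij}.
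\end{equation}

Let $d_j=\partial_{z_j}+A_{jr}\partial_{p_r}$ be the derivative in $z_j$ at fixed $x$. On functions of $(z,p)$ we have $\partial_j=d_j-Q_{jr}\partial_{p_r}$. The tensor $d_jA_{kl}$ is a third derivative of $c_0$, so it is symmetric. Therefore
\[
\partial_jQ_{kl}-\partial_kQ_{jl}=-Q_{jr}A^r_{kl}+Q_{kr}A^r_{jl}.
\]
The second identity in \eqref{lin} gives $d_j\ln|\det X_p|=-A^l_{jl}$. Since $d_jX=0$, we get $\partial_j\ln J_0=-A^l_{jl}+Q_{jr}\alpha_r$. Now \eqref{MA} yields
\[
\frac1\rho\,\partial_k(\rho Q^{km})
=Q^{jm}\Bigl(\partial_j\ln J_0+Q^{kl}(\partial_jQ_{kl}-\partial_kQ_{jl})\Bigr)
=\alpha_m-Q^{kl}A^m_{kl}.
\]
The other identity in \eqref{piola} follows by reversing time, which changes the signs of $p$ and $\phi$.

Set $f=\ln\det P$ and $g=\ln\det Q$, and consider the vector field
\[
W=Q^{-1}\nabla f+P^{-1}\nabla g.
\]
By \eqref{piola} and the formula for the second derivative of $\ln\det$,
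\begin{equation}\label{div}
\frac1\rho\,\nabla\cdot(\rho W)=\alpha\cdot\nabla f+\beta\cdot\nabla g-\cD+P^{ij}Q^{kl}R_{ijkl},
\end{equation}
where
\begin{align*}
\cD&=Q^{kl}\tr(P^{-1}\partial_kP\,P^{-1}\partial_lP)+P^{ij}\tr(Q^{-1}\partial_iQ\,Q^{-1}\partial_jQ),\\
R_{ijkl}&=\partial_{kl}P_{ij}+\partial_{ij}Q_{kl}-A^m_{kl}\,\partial_mP_{ij}+B^m_{ij}\,\partial_mQ_{kl}.
\end{align*}
The fourth derivatives of $\phi$ cancel in $R$. So do the third: the first two terms contribute $B^m_{ij}\phi_{mkl}+A^m_{kl}\phi_{mij}$, and the last two contribute the opposite. Contract $i,j$ with $\zeta$ and $k,l$ with $\eta$, and write $\tau_\eta=(\eta,D^2\phi\,\eta)$. What remains is
\begin{equation}\label{Rform}
R(\zeta,\eta)=D^2b[\tau_\eta,\tau_\eta]+D^2a[\tau_\zeta,\tau_\zeta]+\nabla_pb\cdot\nabla_za-\nabla_pa\cdot\nabla_zb,
\end{equation}
where $\nabla_z$ is still the partial gradient at fixed $p$. In the same way,
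\begin{equation}\label{Eform}
(\partial_\eta P)\zeta+(\partial_\zeta Q)\eta=DB[\tau_\eta]\,\zeta+DA[\tau_\zeta]\,\eta.
\end{equation}

\subsection{The role of curvature}
Although $R$ is bounded, the last term of \eqref{div} can be as large as the product of $\tr P^{-1}$ and $\tr Q^{-1}$. Only their sum has an a priori integral bound. The curvature condition removes the product. Define
\[
\Theta=\tr P^{-1}+\tr Q^{-1},\qquad N=[\nabla f]_Q+[\nabla g]_P.
\]

\begin{proposition}\label{pointwise}
If \eqref{star} holds, then
\[
\frac1\rho\,\nabla\cdot(\rho W)\le\alpha\cdot\nabla f+\beta\cdot\nabla g-\frac{N}{3n}+C\Theta.
\]
\end{proposition}

\begin{IEEEproof}
At a given point choose orthonormal eigenbases $P\zeta_i=\lambda_i\zeta_i$ and $Q\eta_k=\mu_k\eta_k$. Set
\[
e_{ik}=(\partial_{\eta_k}P)\zeta_i,\qquad e'_{ik}=(\partial_{\zeta_i}Q)\eta_k,\qquad\delta_{ik}=\lambda_i+\mu_k.
\]
The identity
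\[
\frac1{\lambda_i\lambda_j}=\frac1{\lambda_i(\lambda_i+\lambda_j)}+\frac1{\lambda_j(\lambda_i+\lambda_j)},
\]
its analogue for $\mu$, and the symmetry of $P$ and $Q$ give
\[
\cD=\sum_{i,k}\frac2{\lambda_i\mu_k}\Bigl([e_{ik}]_{P+\lambda_i}+[e'_{ik}]_{Q+\mu_k}\Bigr).
\]
Expanding in the basis $\zeta_j$, we see that
\[
[e_{ik}]_{P+\lambda_i}\ge[e_{ik}]_{P+2\lambda_i}+\frac{(e_{ik}\cdot\zeta_i)^2}{6\lambda_i},
\]
and similarly for $e'_{ik}$. Moreover, $\partial_{\eta_k}f=\sum_ie_{ik}\cdot\zeta_i/\lambda_i$ and $\partial_{\zeta_i}g=\sum_ke'_{ik}\cdot\eta_k/\mu_k$. The Cauchy--Schwarz inequality and \eqref{subadd} then give
\begin{equation}\label{Dlow}
\cD\ge\frac N{3n}+\sum_{i,k}\frac2{\lambda_i\mu_k}\,[e_{ik}+e'_{ik}]_{G+2\delta_{ik}}.
\end{equation}

Fix $i,k$ and write $\delta=\delta_{ik}$. We have $\tau_{\eta_k}=\hat\eta_k-(0,\mu_k\eta_k)$ and $\tau_{\zeta_i}=\check\zeta_i+(0,\lambda_i\zeta_i)$. By \eqref{Rform} and \eqref{Eform},
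\[
R(\zeta_i,\eta_k)=\cR(\zeta_i,\eta_k)+O(\delta),\qquad e_{ik}+e'_{ik}=\cE(\zeta_i,\eta_k)+O(\delta).
\]
Applying \eqref{subadd} with $M'=\delta$, we obtain
\[
[\cE(\zeta_i,\eta_k)]_{G+3\delta}\le[e_{ik}+e'_{ik}]_{G+2\delta}+C\delta.
\]
Since $\zeta_i^\top G\eta_k=\delta\,\zeta_i\cdot\eta_k$, inequality \eqref{star} applies. It gives
\[
R(\zeta_i,\eta_k)\le2\,[e_{ik}+e'_{ik}]_{G+2\delta}+C\delta.
\]
Divide by $\lambda_i\mu_k$ and sum over $i,k$. The left side becomes the last term of \eqref{div}, and $\sum\delta_{ik}/(\lambda_i\mu_k)=n\Theta$. The claim now follows from \eqref{Dlow}.
\end{IEEEproof}

\subsection{Proof that i) implies ii)}
Choose $\chi_i\in C_c^\infty(U_i)$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $K_i$. Let $\chi(z)=\chi_0(x)\chi_1(y)$, and let $\Sigma$ be its support. Since $D_zx$ and $D_zy$ are bounded, so is $\nabla\chi$.

By \eqref{pos} and \eqref{Qinv}, we have $0\le\tr Q^{-1}\le C(C+\Delta u)$. Also, $\nabla u$ is bounded. Take a nonnegative $\tilde\chi_0\in C_c^\infty(U_0)$ equal to $1$ on the support of $\chi_0$. Integration by parts gives
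\[
\int_\Sigma(\tr Q^{-1})\rho\,dz\le C\int\tilde\chi_0\,(C+\Delta u)\,\rho_0\,dx\le C\bigl(1+I(\rho_0)^{1/2}\bigr).
\]
Together with the time-reversed estimate, this yields
\begin{equation}\label{Theta}
\int_\Sigma\Theta\rho\le C\bigl(1+I(\rho_0)+I(\rho_1)\bigr).
\end{equation}

Multiply the inequality of Proposition \ref{pointwise} by $\chi^2\rho$ and integrate by parts. We have $|W|\le\sqrt{\Theta N}$ and $|\nabla f|+|\nabla g|\le C\sqrt N$. Hence
\[
\int\chi^2N\rho\le C\int_\Sigma\Bigl(\chi\sqrt N\,\bigl(\sqrt\Theta+|\alpha|+|\beta|\bigr)+\Theta\Bigr)\rho.
\]
By Young's inequality, \eqref{ab} and \eqref{Theta}, the left side is at most $C(1+I(\rho_0)+I(\rho_1))$. By \eqref{MA},
\[
|\nabla\ln\rho|\le|\nabla g|+|\nabla\ln J_0|\le C\bigl(\sqrt N+|\alpha|+1\bigr).
\]
We have thus shown, for smooth positive marginals, that
\begin{equation}\label{apriori}
\|\chi\sqrt{\rho_t}\|_{H^1(\R^n)}^2\le C\bigl(1+I(\rho_0)+I(\rho_1)\bigr).
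\end{equation}

Now let $\rho_0,\rho_1$ have finite Fisher information and supports in $K_0,K_1$. With mollifiers $\kappa_j$, define on $\overline U_i$
\[
\rho_i^j=\Bigl(1-\frac1j\Bigr)\rho_i*\kappa_j+\frac1{j|U_i|}.
\]
For large $j$ these are smooth positive probability densities, and $I(\rho_i^j)\le I(\rho_i)$ by convexity. Their optimal couplings $\pi^j$ converge weakly to the optimal coupling of $\rho_0,\rho_1$, by uniqueness and \cite[Theorem 5.20]{Vil}.

The measure $\chi^2\rho_t^j$ is the image of $\chi_0(x)^2\chi_1(y)^2\pi^j$ under $(x,y)\mapsto\gamma_{xy}(t)$. It therefore converges weakly to $\rho_t$. By \eqref{apriori} and Rellich's theorem, a subsequence of $\chi(\rho_t^j)^{1/2}$ converges strongly in $L^2$ and weakly in $H^1$. The limit is $\sqrt{\rho_t}$, and \eqref{bound} follows. \hfill$\blacksquare$

\section{Formation of jumps}\label{sec:jump}

The next result shows that iii) implies i), and so completes the proof of Theorem \ref{main}. It does not use (R2).

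\begin{theorem}\label{jump}
Suppose that (R1) holds near $(x_0,y_0)$ and that (MTW) fails at this point. Then there are probability densities with $\sqrt{\rho_0},\sqrt{\rho_1}\in C_c^\infty$, supported arbitrarily close to $x_0$ and $y_0$, with the following property. For every $t\in(0,1)$, there is a ball in which $\rho_t$ is a smooth positive function times the indicator of one side of a smooth hypersurface through the center. In particular, $I(\rho_t)=\infty$ for every $t\in(0,1)$.
\end{theorem}

The idea is to cut a smooth transport along a hypersurface and keep one half. The other half of the source is sent elsewhere, and the other half of the target is supplied from elsewhere. The cut is then invisible in the marginals. Failure of (MTW) is what allows such a plan to be optimal.

\begin{IEEEproof}
\emph{Step 1: Coordinates.} Minimizing the cost is the same as maximizing the integral of
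\[
\sigma(x,y)=-c(x,y)+c(x,y_0)+c(x_0,y)-c(x_0,y_0).
\]
As is customary in the regularity theory (see \cite{FKMh}), take $D_x\sigma(x_0,y)$ as the new coordinate $y$, and then $D_y\sigma(x,y_0)$ as the new coordinate $x$. Then
\[
\sigma(x,0)=\sigma(0,y)=0,\qquad D_x\sigma(0,y)=y,\qquad D_y\sigma(x,0)=x.
\]
Consequently,
\[
\sigma(x,y)=x\cdot y+\tfrac14\cS(x,y)+O\bigl(|x|^2|y|^2(|x|+|y|)\bigr),
\]
where $\cS$ is the cross-curvature at the origin.

By assumption there are $\xi\perp\bar\xi$ with $\cS(\xi,\bar\xi)<0$. Then $\sigma(r\xi,r\bar\xi)<0$ for small $r>0$. A small perturbation gives points $\bar x,\bar y$, as close to the origin as we wish, with $\bar x\cdot\bar y>0$ and $\sigma(\bar x,\bar y)<0$. There is a symmetric $M>0$ with $M\bar x=\bar y$. After the change of coordinates $(x,y)\mapsto(M^{1/2}x,M^{-1/2}y)$, we have
\begin{equation}\label{neg}
\bar x=\bar y=e\ne0,\qquad\sigma(e,e)<0.
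\end{equation}

\emph{Step 2: Three local maps.} Let $u_1(x)=\frac12|x|^2$. Define $T_1$ near $0$ by $D_x\sigma(x,T_1(x))=x$, so that $T_1(x)=x+O(|x|^3)$. Fix $K$ larger than the norms of $D^2_{xx}\sigma(0,e)$ and $D^2_{yy}\sigma(e,0)$, and set
\[
\theta(x)=e\cdot x+K|x|^2,\qquad\tilde\theta(y)=\theta(T_1^{-1}(y))=e\cdot y+K|y|^2+O(|y|^3).
\]
Let $\Gamma$ be the convex nondecreasing $C^1$ function that vanishes on $(-\infty,0]$ and has $\Gamma'(r)=1/\ln(1/r)$ for $0<r<1$. Put
\[
u_2=u_1+\theta+\Gamma(\theta).
\]
Define the continuous map $T_2$ near $0$, with $T_2(0)=e$, by $D_x\sigma(x,T_2(x))=\nabla u_2(x)$.

On a small closed ball $\mathcal B$ about $0$, the function $u_1-\sigma(\cdot,y)$ is convex for $y$ near $0$. By the choice of $K$, so is $u_2-\sigma(\cdot,y)$ for $y$ near $e$. For $j=1,2$, let $w_j(y)=\max_{\mathcal B}(\sigma(\cdot,y)-u_j)$. By convexity,
\[
u_j(x)+w_j(T_j(x))=\sigma(x,T_j(x))\quad\text{for $x$ near $0$}.
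\]
In particular, $w_1$ is smooth near $0$, with $\nabla w_1(y)=y+O(|y|^3)$.

We repeat the construction with $x$ and $y$ exchanged. Put $w_3=w_1+\tilde\theta+\Gamma(\tilde\theta)$. Define $T_3$ near $0$, with $T_3(0)=e$, by $D_y\sigma(T_3(y),y)=\nabla w_3(y)$. For a small closed ball $\mathcal B'$ about $0$, let $u_3(x)=\max_{\mathcal B'}(\sigma(x,\cdot)-w_3)$. Then $u_3(T_3(y))+w_3(y)=\sigma(T_3(y),y)$ for $y$ near $0$.

\emph{Step 3: The optimal coupling.} On small neighborhoods of $0$ and $e$, define
\[
u=\begin{cases}\max(u_1,u_2)&\text{near }0,\\ u_3&\text{near }e,\end{cases}
\qquad
w=\begin{cases}\max(w_1,w_3)&\text{near }0,\\ w_2&\text{near }e.\end{cases}
\]
We claim that $u(x)+w(y)\ge\sigma(x,y)$. Near $(0,0)$, $(0,e)$ and $(e,0)$, this follows from the definitions of $w_1$, $w_2$ and $u_3$, respectively. Near $(e,e)$, it follows by continuity from \eqref{neg}, because $u_3(e)=w_2(e)=0$.

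Take $h\in C_c^\infty$ with $h\ge0$, $h(0)>0$ and sufficiently small support. Let $m_0=h^2\,dx$ and $m_1=(T_1)_\#m_0$, and define
\[
\pi=(\mathrm{id},T_1)_\#\bigl(m_0|_{\theta<0}\bigr)
+(\mathrm{id},T_2)_\#\bigl(m_0|_{\theta>0}\bigr)
+(T_3,\mathrm{id})_\#\bigl(m_1|_{\tilde\theta>0}\bigr).
\]
Scale $h$ so that $\pi$ has unit mass. The differences $u_2-u_1$ and $w_3-w_1$ have the signs of $\theta$ and $\tilde\theta$. Hence $u+w=\sigma$ on all three pieces, and $\pi$ is optimal for its marginals
\[
\rho_0=m_0+(T_3)_\#\bigl(m_1|_{\tilde\theta>0}\bigr),\qquad
\rho_1=m_1+(T_2)_\#\bigl(m_0|_{\theta>0}\bigr).
\]

\emph{Step 4: The marginals are smooth.} In each marginal the two terms have disjoint supports, and the densities of $m_0,m_1$ have smooth square roots. Consider the second term of $\rho_1$.

Let $x'$ be the component of $x$ orthogonal to $e$, and use $(x',\theta)$ as coordinates near $0$. Substitute $\theta=\omega(s)$, where $\omega(s)=e^{-1/s}$ for $s>0$ and $\omega(s)=0$ for $s\le0$. Define a smooth map $y=\Psi(x',s)$ near the origin by
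\[
D_x\sigma(x,y)=x+(1+s)\nabla\theta(x),\qquad x=x(x',\omega(s)).
\]
For $s>0$ we have $\Gamma'(\omega(s))=s$, so $\Psi(x',s)=T_2(x)$. At the origin,
\[
d\Psi=\bigl(1+2K-D^2_{xx}\sigma(0,e)\bigr)dx'+e\,ds.
\]
The matrix in parentheses is positive definite, so $\Psi$ is a local diffeomorphism.

In the variables $(x',s)$, the measure $m_0|_{\theta>0}$ has density $h^2\omega'(s)$ times a smooth positive factor. Since $\sqrt{\omega'}$ is smooth, this density has a smooth, compactly supported square root. The same is then true of its image under $\Psi$. The second term of $\rho_0$ is handled in the same way.

\emph{Step 5: The jump.} Fix $t\in(0,1)$. Optimal paths do not cross, so $(x,y)\mapsto\gamma_{xy}(t)$ is a homeomorphism from the compact support of $\pi$ onto its image. Near $\gamma_{00}(t)$, therefore, only the first piece of $\pi$ contributes to $\rho_t$, and only from points close to $(0,0)$.

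The Hessian of $u_1-\sigma(\cdot,0)$ is positive definite. As in \eqref{pos}, the map $x\mapsto\gamma_{x,T_1(x)}(t)$ is a diffeomorphism near $0$. Locally, $\rho_t$ is the image of $h^2\mathbf 1_{\{\theta<0\}}\,dx$ under this map, as claimed.
\end{IEEEproof}

\section{Closed manifolds}\label{sec:man}

On a closed Riemannian manifold with $c=d^2/2$, optimal paths can come arbitrarily close to having conjugate endpoints, and $G$ then degenerates. Inequality \eqref{star} can survive this degeneration.

\begin{theorem}\label{manifold}
Let $\mathcal M$ be a closed connected Riemannian manifold. Assume that $\cS(\xi,\bar\xi)\ge0$ for all $\xi,\bar\xi$ at all pairs of points off the cut locus. Assume also that optimal maps between smooth positive densities are smooth diffeomorphisms. Then, for each $[t_0,t_1]\subset(0,1)$, there is a constant $C$ such that \eqref{bound} holds for all probability densities on $\mathcal M$.
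\end{theorem}

Both assumptions hold on every finite product of round spheres, by \cite{KM2} and \cite{FKM}, respectively. In the other direction, $\cS$ on the diagonal is a positive multiple of the sectional curvature \cite{Loe}. Theorem \ref{jump} therefore produces jumps on any closed manifold with a plane of negative curvature.

\begin{IEEEproof}
Use finitely many charts for $z$. The set of $(t,z,p)$, with $t\in[t_0,t_1]$, whose geodesic minimizes on $[0,1]$ is compact. On this set $z$ lies off the cut loci of both endpoints. Hence $X_p^{\pm1}$, $Y_p^{\pm1}$ and the derivatives of $c_0,c_1$ are bounded, and $G\ge0$.

We verify \eqref{star}. For $t/2\le s\le t$, let $x_s=\exp_z(-sp)$, and let $A_s$ be the Hessian at $z$, in the chart, of $d^2(x_s,\cdot)/2s$. For $s<t$ we have
\[
\frac{d^2(x_t,z)}{2t}=\min_w\Bigl\{\frac{d^2(x_t,w)}{2(t-s)}+\frac{d^2(w,z)}{2s}\Bigr\},
\]
with the minimum at $w=x_s$. The Hessian $H$ in $w$ satisfies $0<H\le C/(t-s)$. The mixed Hessian $F$ in $(w,z)$ has a bounded inverse. Thus, for a uniform $\kappa>0$,
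\[
A_s-A_t=F^\top H^{-1}F\ge\kappa(t-s).
\]
For $\frac12\le r<1$ we have $A(z,rp)=rA_{rt}$. The same argument applies to $B$. After changing $\kappa$, we obtain
\[
G(z,rp)\ge r\bigl(G(z,p)+\kappa(1-r)\bigr).
\]

For small $\delta$, choose $r=1-4\delta/\kappa$. The geodesic with data $(z,rp)$ is a proper piece of a minimizing geodesic, so Lemma \ref{curv} applies to it. Let the subscript $r$ indicate evaluation at $(z,rp)$. Then $\cR_r=\cR+O(\delta)$ and $r^{-1/2}\cE_r=\cE+O(\delta)$. By $\cS\ge0$ and \eqref{subadd},
\[
\cR_r\le2[\cE_r]_{G_r}\le2[r^{-1/2}\cE_r]_{G+4\delta}\le2[\cE]_{G+3\delta}+C\delta.
\]
This proves \eqref{star} for small $\delta$. For the remaining $\delta$ it holds because $\cR$ is bounded.

For smooth positive marginals the potential is smooth, so the optimal map avoids the cut locus \cite{CMS}. The computations of Section \ref{sec:bound} are local in $z$ and apply in each chart. Estimate \eqref{Theta} follows by integrating $\rho_0\Delta u$ by parts over $\mathcal M$. We take for $\chi$ cutoffs in $z$ subordinate to the charts, and sum the resulting estimates \eqref{apriori}. This gives \eqref{bound}.

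In general, approximate $\sqrt{\rho_0}$ and $\sqrt{\rho_1}$ in $H^1$ by square roots of smooth positive densities. The Wasserstein geodesic between two densities is unique, so the interpolants converge weakly. The bound passes to the limit as before.
\end{IEEEproof}

\section{Linear and nonlinear priors}\label{sec:rigid}

We return to $L=\frac12|\dot x-v|^2$ on $\R^n$. Let $\Omega=Dv-Dv^\top$ be the vorticity of the prior, and let $\mathsf a=\partial_tv+(Dv)v$ be its acceleration. The Euler--Lagrange equation is
\begin{equation}\label{EL}
\ddot x=\mathsf a(x,t)+\Omega(x,t)\bigl(\dot x-v(x,t)\bigr).
\end{equation}
We call it \emph{linear} if its right side is affine in $(x,\dot x)$. This is the case for the priors $v=A(t)x$ solved in \cite{CGP}. It is also the case for the other example proposed there, the velocity field of an earlier optimal transport, when that field is smooth and satisfies $\Omega=0$ and $\mathsf a=0$ everywhere.

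\begin{theorem}\label{rigid}
Let $n\ge2$. Let $v$ be smooth on $\R^n\times[0,1]$, with bounded spatial gradients $Dv$ and $D\mathsf a$.
\begin{itemize}
\item[a)] Suppose \eqref{EL} is linear. Then, on every subinterval of $[0,1]$, the optimal flow between compactly supported marginals of finite Fisher information has finite Fisher information at all intermediate times.
\item[b)] Suppose \eqref{EL} is not linear. Then there are a subinterval, and marginals at its endpoints with square roots in $C_c^\infty$, whose optimal flow has a jump at every intermediate time.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Since $v$ grows at most linearly, Gronwall's inequality bounds a path in terms of its starting point and its action. Minimizers therefore exist, and they solve \eqref{EL}.

a) The Jacobi equation is the same along all extremals. Along an integral curve of $v$, the second variation is $\int|\dot h-(Dv)h|^2dt$. This is positive for every nonzero $h$ that vanishes at the initial time, so there are no conjugate times. The extremal from $x$ to $y$ is thus unique and affine in $(x,y)$. If $t_0$ is the initial time, then $D_xc=v(x,t_0)-\dot\gamma_{xy}(t_0)$, so $D^2_{xy}c$ is constant. Hence $\cS=0$, any two balls form a regular pair, and Theorem \ref{main} applies.

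b) We assume that no such example exists and prove that \eqref{EL} is linear.

Let $c^\tau$ be the cost on $[t_0,t_0+\tau]$, where $t_0<1$. Rescaling time gives
\[
\tau c^\tau(x,y)=\min_\gamma\int_0^1\tfrac12\bigl|\gamma'(s)-\tau v(\gamma(s),t_0+\tau s)\bigr|^2ds.
\]
For endpoints in a bounded set, the minimizers are bounded in $H^1$ and satisfy $|\gamma''|\le C\tau(1+|\gamma'|)$. They are therefore $C^1$-close to segments when $\tau$ is small. By the implicit function theorem they are unique, free of conjugate times, and smooth in $(x,y,\tau)$ up to $\tau=0$. Thus (R1) holds. By Theorem \ref{jump}, for each $x$ the cost $c^\tau$ satisfies (MTW) at $(x,x)$ for all small $\tau$.

Suppose that, up to functions of $x$ or $y$ alone,
\[
\tau c^\tau=-x\cdot y+\tau^k\Lambda(x,y)+O(\tau^{k+1})
\]
locally in $C^4$, for some $k\ge1$. A pair $\xi\perp\bar\xi$ can be moved by $O(\tau^k)$ so that $D^2_{xy}c^\tau[\xi,\bar\xi]=0$. Letting $\tau\to0$ in \eqref{S}, we find
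\begin{equation}\label{Lam}
\Lambda_{xxyy}(x,x)[\xi,\xi,\bar\xi,\bar\xi]\le0\qquad\text{for all }\xi\perp\bar\xi.
\end{equation}

\emph{The vorticity is constant in space.} The expansion holds with $k=1$ and
\[
\Lambda=-\int_0^1v\bigl((1-s)x+sy,t_0\bigr)\cdot(y-x)\,ds.
\]
The left side of \eqref{Lam} equals $-\frac16\partial_\xi\partial_{\bar\xi}(\bar\xi^\top\Omega\xi)$. This changes sign when $\xi$ and $\bar\xi$ are exchanged, so it vanishes.

Restrict $\omega=e_2^\top\Omega e_1$ to an affine plane with orthonormal directions $e_1,e_2$. Its mixed derivative vanishes in every rotated frame. Thus $\omega_{12}=0$ and $\omega_{11}=\omega_{22}$, so $\omega$ is a polynomial of degree at most two. Being bounded, it is constant on the plane.

It follows that $\partial_\xi(\bar\xi^\top\Omega\xi)=0$ for all $\xi,\bar\xi$. The tensor $\partial_i\Omega_{jk}$ is therefore totally antisymmetric. Its cyclic sum vanishes because $\Omega=Dv-Dv^\top$. Hence it is zero, and $\Omega=\Omega(t)$.

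\emph{The acceleration is affine in a rotating frame.} Let $x=O(t)\tilde x$, where $\dot O=\frac12\Omega O$ and $O(0)$ is the identity. In the variable $\tilde x$ the prior is $O^\top(v-\frac12\Omega x)$, which is a gradient. Its acceleration is $\ddot O^\top x+2\dot O^\top v+O^\top\mathsf a$, which has a bounded gradient. The change of frame preserves both (MTW) and the linearity of \eqref{EL}.

We may therefore assume $v=\nabla\psi$. Put $\Pi=\partial_t\psi+\frac12|\nabla\psi|^2$. Then
\[
L=\tfrac12|\dot x|^2+\Pi-\frac{d\psi}{dt},\qquad\mathsf a=\nabla\Pi.
\]
The expansion now holds with $k=2$ and $\Lambda=\int_0^1\Pi((1-s)x+sy,t_0)\,ds$. So \eqref{Lam} gives $\partial_{\bar\xi}^2\partial_\xi^2\Pi\le0$ for $\xi\perp\bar\xi$.

The bounded function $\partial_\xi^2\Pi$ is thus concave, hence constant, on every line orthogonal to $\xi$. This says that the cubic form $D^3\Pi[\xi,\xi,\xi]$ has zero tangential derivative on the unit sphere. The sphere is connected and the form is odd, so the form vanishes. Hence $\nabla\Pi$ is affine, and \eqref{EL} is linear.
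\end{IEEEproof}

\begin{remark}
The curvature of actions with a scalar potential was computed by Lee and McCann \cite{LM}. The sign condition on $\partial_{\bar\xi}^2\partial_\xi^2\Pi$ is a short-time form of their condition for small potentials. When $n=1$, (MTW) is vacuous, and \eqref{bound} holds on every regular pair for every smooth prior.
\end{remark}

\section{Relation to Schr\"odinger bridges}\label{sec:SB}

Let $Dv$ be bounded, and fix $\epsilon>0$ and $0<t_0<t_1<1$. Given a weakly continuous flow $\rho_t$ supported in a fixed compact set, let $\mathbb P^\epsilon$ be the law on $[t_0,t_1]$ of the prior diffusion
\[
dx(t)=v(x(t),t)\,dt+\sqrt\epsilon\,dw(t),\qquad x(t_0)\sim\rho_{t_0}.
\]
The bridge problem minimizes the relative entropy $H(\mathbb Q,\mathbb P^\epsilon)$ over laws $\mathbb Q$ with the prescribed endpoint marginals. Call the flow \emph{admissible} if it is the flow of marginals of some $\mathbb Q$ with $H(\mathbb Q,\mathbb P^\epsilon)<\infty$.

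We use two classical facts. First, suppose that $\partial_t\rho+\nabla\cdot((v+\mathsf u)\rho)=\frac\epsilon2\Delta\rho$ with $\iint|\mathsf u|^2\rho<\infty$. Then the flow is admissible, and $\mathbb Q$ can be chosen with $\epsilon H\le\frac12\iint|\mathsf u|^2\rho$ \cite{Car,CL}. Second, an admissible flow has $I(\rho_t)<\infty$ for almost every $t$ \cite{Fol}.

The optimal flow has a bounded velocity $\tilde v$. Under \eqref{bound}, the first fact applies with $\mathsf u=\tilde v-v+\frac\epsilon2\nabla\ln\rho$. The second fact rules out the flows of Theorem \ref{jump}. We obtain the following.

\begin{corollary}
A regular pair satisfies (MTW) if and only if every optimal flow between marginals of finite Fisher information, compactly supported in $U_0$ and $U_1$, is admissible on $[t_0,t_1]$. In that case $\mathbb Q$ can be chosen so that
\[
\sqrt{\epsilon H(\mathbb Q,\mathbb P^\epsilon)}\le
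\Bigl(\int_{t_0}^{t_1}\!\!\int\tfrac12|\tilde v-v|^2\rho\Bigr)^{1/2}
+C\epsilon\bigl(1+I(\rho_0)+I(\rho_1)\bigr)^{1/2}.
\]
Here $C$ is independent of $\epsilon$ and uniform over marginals supported in given compact subsets of $U_0$ and $U_1$.
\end{corollary}

\begin{remark}
Our constants depend on the dimension, and we do not control them as $t$ approaches $0$ or $1$. In particular, we do not claim that $\int_0^1I(\rho_t)\,dt$ is finite. We also do not prove \eqref{bound} for the bridges themselves, uniformly in $\epsilon$. By lower semicontinuity and Theorem \ref{jump}, (MTW) is necessary for such a bound whenever the bridges converge to the optimal flow.
\end{remark}

\section{Example: An anharmonic trap}\label{sec:ex}

The numerical example of \cite{CGP} concerns overdamped particles in the planar potential $\frac32|x|^2$. We add a quartic term and take $v=-\nabla V$, where
\[
V(x)=\tfrac32|x|^2+\tfrac\kappa4|x|^4
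\]
near the origin and $D^2V$ is bounded on $\R^2$.

The constant path is the unique minimizer from $0$ to $0$, and its second variation is positive. By Gronwall's inequality and the implicit function theorem, small discs about the origin form a regular pair.

Up to a total derivative, $L=\frac12|\dot x|^2+\frac92|x|^2+3\kappa|x|^4+O(|x|^6)$. Let $b_t=\sinh(3t)/\sinh3$. Up to functions of $x$ or $y$ alone and terms of degree six,
\[
c(x,y)=-\frac{3}{\sinh3}\,x\cdot y+3\kappa\int_0^1|b_{1-t}\,x+b_t\,y|^4dt.
\]
By \eqref{S}, the cross-curvature at the origin is
\[
\cS(\xi,\bar\xi)=-24\,\kappa\,|\xi|^2|\bar\xi|^2\int_0^1b_t^2\,b_{1-t}^2\,dt,\qquad\xi\perp\bar\xi.
\]
For a softening trap, $\kappa<0$, (MTW) holds near the origin, and \eqref{bound} holds for all marginals supported in a small disc. For a stiffening trap, $\kappa>0$, every disc about the origin contains smooth marginals whose optimal flow has infinite Fisher information at every intermediate time, however small $\kappa$ may be.

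\end{document}
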